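\documentclass[reqno,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title[The discrete REM as a race]{The discrete random energy model as a race between independent clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Derrida and Mottishaw found that integer energies make the average overlaps of the random energy model, and the order one term of its free energy, oscillate with the system size. We give a short and complete proof of their formulas, including the one with complex block sizes. It holds at any fixed positive temperature in the frozen phase, for energies which are sums of i.i.d.\ integer variables of span one with suitable exponential moments. Each configuration is given an exponential clock, and all the quantities become averages over the first clock to ring. Only a minimum of i.i.d.\ variables then has to be studied, and no Poisson approximation is needed. Under the same assumptions we also prove that the oscillations never vanish.
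\end{abstract}

\maketitle

\section{Introduction}

Parisi's theory of replica symmetry breaking \cite{Parisi,MPV} predicts both the free energy of a disordered system and the way its Gibbs measure is shared among the low lying states. The random energy model (REM) \cite{D81} is the easiest place to test these two predictions. It has $M=2^N$ configurations $\C$ with i.i.d.\ energies $E(\C)$, and its partition function and overlaps are
\begin{equation}
Z=\sum_\C e^{-\beta E(\C)}\ ,\qquad Y_k=\frac1{Z^k}\sum_\C e^{-k\beta E(\C)}\ .
\end{equation}
We write $\langle\cdot\rangle$ for the average over all random variables. For Gaussian energies the model freezes at an inverse temperature $\beta_c$, and for $\beta>\beta_c$ one has \cite{DT,Ruelle,D97}
\begin{equation}
\langle Y_k\rangle\to\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)}\ ,\qquad \mu=\frac{\beta_c}{\beta}\ ,
\label{rsb}
\end{equation}
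in agreement with a one step ansatz whose blocks have size $\mu$.

Derrida and Mottishaw \cite{DM22} discovered that (\ref{rsb}) fails when the energies are integers, and they calculated the oscillating expressions which replace it. The purpose of this note is to prove their result in a simple way.

We assume that each energy is a sum of $N$ i.i.d.\ integer variables of span one. This means that the differences between their possible values have greatest common divisor $1$; any other lattice distribution reduces to this case by a shift and a change of scale. Define $\Psi$ by $\langle e^{-sE}\rangle=e^{N\Psi(s)}$. We assume that there is a $\beta_c>0$ such that $\Psi$ is finite on an open interval containing $[0,\beta_c]$ and
\begin{equation}
\beta_c\Psi'(\beta_c)-\Psi(\beta_c)=\log2\ .
\label{betac}
\end{equation}
For the binomial example of \cite{DM22}, where $\Psi(s)=\log(p+(1-p)e^{-s})$, this is the condition $0<p<\frac12$ for a frozen phase to exist. For $\beta>\beta_c$ we put $\mu=\beta_c/\beta$ and
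\begin{gather}
\epsilon_c=-\Psi'(\beta_c)\ ,\qquad
A=\frac1{\sqrt{2\pi N\Psi''(\beta_c)}}\ ,\qquad
B=\Big(\frac{\beta_c}A\Big)^{1/\mu}e^{N\beta\epsilon_c}\ ,
\label{AB}\\
w(t)=\beta_c\sum_{\nu\in\mathbb Z}\frac{1-\exp[-te^{-\beta\nu}]}{(te^{-\beta\nu})^{\mu}}\ ,\qquad
U(\tau)=\tau^\mu\,w(B\tau)\ .
\label{wU}
\end{gather}

\begin{theorem}
Under these assumptions, fix $\beta>\beta_c$, a real $n<\mu$ and an integer $k\ge1$. As $N\to\infty$,
\begin{align}
\langle\log(BZ)\rangle&=\Gamma'(1)-\int_0^\infty \log\tau\;U'(\tau)\,e^{-U(\tau)}\,d\tau+o(1)\ ,
\label{T1}\\
\langle(BZ)^n\rangle&=\frac1{\Gamma(1-n)}\int_0^\infty\tau^{-n}\,U'(\tau)\,e^{-U(\tau)}\,d\tau+o(1)\ ,
\label{T2}\\
\langle Y_k\rangle&=\frac{(-1)^{k-1}}{\Gamma(k)}\int_0^\infty\tau^{k-1}\,U^{(k)}(\tau)\,e^{-U(\tau)}\,d\tau+o(1)\ .
\label{T3}
\end{align}
With $\mu_q=\mu+2i\pi q/\beta$, the main term of \eqref{T3} is equal to
\begin{equation}
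\sum_{q\in\mathbb Z}W_q\,\frac{\Gamma(k-\mu_q)}{\Gamma(k)\,\Gamma(1-\mu_q)}\ ,\qquad
W_q=\mu\,B^{\frac{2i\pi q}\beta}\,\Gamma(1-\mu_q)\int_0^\infty\tau^{\mu_q-1}e^{-U(\tau)}\,d\tau\ .
\label{T4}
\end{equation}
The integrals in \eqref{T1}--\eqref{T3} are continuous functions of $(\log B)/\beta$, of period $1$. If $n\ne0$ and $k\ge2$, the limit points of each of the three sequences \eqref{T1}--\eqref{T3} fill an interval of positive length.
\end{theorem}

Formulas (\ref{T1})--(\ref{T4}) are equations (36)--(38) and (52)--(53) of \cite{DM22}, where $n<0$. (A minus sign is missing from (37) in the arXiv version.) By (\ref{betac}) and (\ref{AB}), the extensive part of $-\log B$ is $N[\log2+\Psi(\beta_c)]/\mu$, which is the usual one step value of $\langle\log Z\rangle$. The last assertion of the theorem is illustrated in \cite{DM22} by plots, and we do not know of an earlier proof.

The derivation in \cite{DM22} first describes the whole low energy spectrum. The energies are replaced by a Poisson process \cite{DM15}, and its density by an exponential, with the help of a local large deviation formula. The generating function of this process is then inserted into three integral representations. The errors caused by the two replacements are not estimated there. A later treatment \cite{DM24} regards the lattice as a sum of complex exponentials, and starts from the same Poisson process. On the rigorous side, Kabluchko \cite{K} had shown that the limit laws of the rescaled $Z$ form a circle of semi-stable distributions. His proof uses the limit theory of triangular arrays and the Bahadur--Rao--Petrov estimates, and it does not treat the averages (\ref{T1})--(\ref{T3}).

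Here we follow a single configuration, the winner of a race. In section~\ref{race} all three quantities are written as averages over this winner, whose law is explicit at finite $N$. Section~\ref{limit} takes the limit with the ordinary local limit theorem and one application of dominated convergence, which proves (\ref{T1})--(\ref{T3}). Section~\ref{replica} proves the rest of the theorem.

\section{How to obtain the free energy and the overlaps from a minimum}
\label{race}

Let $x(\C)=Be^{-\beta E(\C)}$, and let the $\xi(\C)$ be exponential variables of mean $1$, independent of each other and of the energies. The clock of $\C$ rings at time $\xi(\C)/x(\C)$. Call $\tau_*$ the time of the first ring and $\xi_*$ the value of $\xi$ for the clock which rings first. We will show that, for $n<\mu$ and $k\ge1$,
\begin{equation}
\langle\log\tau_*\rangle=\Gamma'(1)-\langle\log(BZ)\rangle\ ,\qquad
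\langle\tau_*^{-n}\,\xi_*^{k-1}\rangle=\Gamma(k-n)\,\langle(BZ)^n\,Y_k\rangle\ ,
\label{dict}
\end{equation}
and that, for $F\ge0$,
\begin{equation}
\langle F(\tau_*)\,\xi_*^{k-1}\rangle=\int_0^\infty\frac{d\tau}\tau\,F(\tau)\;M\big\langle(\tau x)^ke^{-\tau x}\big\rangle\;\theta(\tau)^{M-1}\ ,\qquad
\theta(\tau)=\langle e^{-\tau x}\rangle\ ,
\label{exact}
\end{equation}
where $x$ is the weight of one configuration. Thus the time of the first ring gives the free energy and the moments, while $\langle Y_k\rangle=\langle\xi_*^{k-1}\rangle/\Gamma(k)$.

Given the energies, $\C$ wins the race during $(\tau,\tau+d\tau)$ with probability $x(\C)e^{-\tau BZ}d\tau$, and in that case $\xi_*=\tau x(\C)$. The conditional average of $F(\tau_*)\xi_*^{k-1}$ is therefore
\[
\int_0^\infty\frac{d\tau}\tau\,F(\tau)\sum_\C\big(\tau x(\C)\big)^k\,e^{-\tau BZ}\ .
\]
Integrating over $\tau$ first gives (\ref{dict}). Averaging over the independent energies first gives (\ref{exact}). For $F=\log\tau$ these steps require absolute convergence of (\ref{exact}), which is checked for large $N$ in section~\ref{discrete}.

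The race is the classical Gumbel-max construction. It was used to represent $\log Z$ in \cite{HJ} and powers of $Z$ in \cite{BTGW}, and the noise carried by the winner appears in the entropy bound of \cite{MHJ}. For $F=1$, (\ref{exact}) amounts to a known Laplace integral for sums of i.i.d.\ variables \cite{D97,FJT}, whose Poisson version is used in \cite{DM22,DM24}.

\section{Discrete and continuous energies}
\label{limit}

The right hand side of (\ref{exact}) contains only averages over one configuration, and they are all covered by one estimate. Below, $c$ and $K$ denote positive constants which do not depend on $N$ or $\tau$.

\subsection{The average over one configuration}

For a continuous function $f$ with $|f(z)|\le K\min(z,1)$, define
\begin{equation}
\tilde f(t)=\beta_c\sum_{\nu\in\mathbb Z}z_\nu^{-\mu}f(z_\nu)\ ,\qquad z_\nu=te^{-\beta\nu}\ .
\label{tilde}
\end{equation}
With $\nu_0=(\log t)/\beta$ and $\kappa=\min(\beta_c,\beta-\beta_c)>0$, the terms satisfy
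\begin{equation}
|z_\nu^{-\mu}f(z_\nu)|\le Ke^{-\kappa|\nu-\nu_0|}\ .
\label{decay}
\end{equation}
Hence $\tilde f$ is continuous, and $\tilde f(e^\beta t)=\tilde f(t)$. The choice $f=1-e^{-z}$ gives $w$, and we call $h_k$ the result for $f=z^ke^{-z}$. Being positive and periodic in $\log t$, each of these functions lies between two positive constants. Differentiating (\ref{wU}) term by term gives
\begin{equation}
(-1)^{k-1}\tau^kU^{(k)}(\tau)=\tau^\mu h_k(B\tau)\ .
\label{deriv}
\end{equation}

\begin{lemma}
For such an $f$,
\begin{equation}
M\langle f(\tau x)\rangle=\tau^\mu\big[\tilde f(B\tau)+r_N(\tau)\big]\ ,
\label{one}
\end{equation}
where $r_N(\tau)$ is bounded uniformly in $N$ and $\tau$, and tends to $0$ uniformly for $|\log\tau|\le N^{1/4}$.
\end{lemma}

\begin{proof}
Following Cram\'er, we tilt the law $P$ of the energy into $Q(\nu)=P(\nu)e^{-\beta_c\nu-N\Psi(\beta_c)}$. By (\ref{betac}) and (\ref{AB}) one has exactly
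\[
MP(\nu)=Q(\nu)\,e^{\beta_c(\nu-N\epsilon_c)}=\beta_c\,(Be^{-\beta\nu})^{-\mu}\,\frac{Q(\nu)}A\ .
\]
So (\ref{one}) holds with
\[
r_N(\tau)=\beta_c\sum_\nu z_\nu^{-\mu}f(z_\nu)\Big(\frac{Q(\nu)}A-1\Big)\ ,\qquad z_\nu=B\tau e^{-\beta\nu}\ .
\]
Now $Q$ is the law of a sum of $N$ i.i.d.\ integer variables of span one, mean $\epsilon_c$ and finite variance $\Psi''(\beta_c)$. For any such sum, the local limit theorem \cite[Chapter VII]{Petrov} states that
\begin{equation}
\sup_\nu\Big|\frac{Q(\nu)}A-\exp\Big[-\frac{(\nu-N\epsilon_c)^2}{2N\Psi''(\beta_c)}\Big]\Big|\to0\ .
\label{llt}
\end{equation}
In particular $Q/A$ is bounded, and so is $r_N$ by (\ref{decay}). If $|\log\tau|\le N^{1/4}$, then $\nu_0=\log(B\tau)/\beta=N\epsilon_c+O(N^{1/4})$. By (\ref{llt}), $Q(\nu)/A\to1$ uniformly for $|\nu-\nu_0|\le N^{1/4}$. By (\ref{decay}), the other terms contribute $O(e^{-\kappa N^{1/4}})$.
\end{proof}

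\subsection{Discrete energies}
\label{discrete}

For $f=1-e^{-z}$ the lemma reads
\begin{equation}
M\big(1-\theta(\tau)\big)=\tau^\mu\big[w(B\tau)+r_N(\tau)\big]\ ,
\label{theta}
\end{equation}
so that $\theta(\tau)^{M-1}=e^{-U(\tau)}+o(1)$ for each fixed $\tau$. To integrate over $\tau$ we need a tail bound: for every $a>0$ and all large enough $N$,
\begin{equation}
\theta(\tau)^{M-1}\le K_a\,\tau^{-a}\qquad\text{for all }\tau\ge1\ .
\label{tail}
\end{equation}

Let $L=\exp(N^{1/4})$. For $1\le\tau\le L$ and large $N$, (\ref{theta}) gives $\theta(\tau)^{M/2}\le e^{-c\tau^\mu}$, which implies (\ref{tail}) in this range. For $\tau>L$, choose $0<\delta\le1$ with $\Psi(-\delta\beta)<\infty$. The inequality $e^{-z}\le z^{-\delta}$ gives $\theta(\tau)\le\tau^{-\delta}B^{-\delta}e^{N\Psi(-\delta\beta)}\le\tau^{-\delta}e^{KN}$. Since $\theta\le1$ is decreasing, we get for large $N$
\[
\theta(\tau)^{M-1}\le\theta(L)^{M/2}\,\theta(\tau)^{a/\delta}\le e^{-cL^\mu+aKN/\delta}\,\tau^{-a}\le\tau^{-a}\ ,
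\]
which completes the proof of (\ref{tail}).

Now take $F=\log\tau$, or $F=\tau^{-n}$ with $n<\mu$, and apply the lemma to $f=z^ke^{-z}$ in (\ref{exact}). We claim that
\begin{equation}
\langle F(\tau_*)\,\xi_*^{k-1}\rangle=\int_0^\infty F(\tau)\,\tau^{\mu-1}\,h_k(B\tau)\,e^{-U(\tau)}\,d\tau+o(1)\ .
\label{master}
\end{equation}
Indeed, the difference between the integrands of (\ref{exact}) and (\ref{master}) tends to $0$ for each $\tau$. By the lemma, (\ref{tail}) and $U\ge c\tau^\mu$, both integrands are bounded by a constant times $|F(\tau)|\,\tau^{\mu-1}\min(1,\tau^{-a})$. This is integrable when $a$ is large, so dominated convergence gives (\ref{master}).

In view of (\ref{dict}) and (\ref{deriv}), the formulas (\ref{T1}), (\ref{T2}) and (\ref{T3}) are the three cases
\[
(F,k)=(\log\tau,\,1)\ ,\qquad(\tau^{-n},\,1)\ ,\qquad(1,\,k)
\]
of (\ref{master}). The integrals depend on $B$ only through $w(B\tau)$ and $h_k(B\tau)$, so they are continuous and of period $1$ in $(\log B)/\beta$.

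\subsection{Continuous energies}

Suppose instead that each of the $N$ terms of the energy has a density $\rho$, with $\rho(y)e^{-\beta_cy}$ bounded, and keep the assumptions on $\Psi$. This includes the Gaussian REM. The tilted density is then bounded, and (\ref{llt}) holds for the density $Q$ \cite[Chapter VII]{Petrov}. The above proof applies with $\int d\nu$ in place of $\sum_\nu$. Now $w=\Gamma(1-\mu)$ and $h_k=\mu\,\Gamma(k-\mu)$ are constants, and (\ref{master}) gives (\ref{rsb}) together with
\begin{align*}
\langle\log(BZ)\rangle&\to\Big(1-\frac1\mu\Big)\Gamma'(1)+\frac1\mu\log\Gamma(1-\mu)\ ,\\
\langle(BZ)^n\rangle&\to\frac{\Gamma(1-n/\mu)}{\Gamma(1-n)}\,\Gamma(1-\mu)^{n/\mu}\ .
\end{align*}

\section{The replica form and the oscillations}
\label{replica}

\subsection{The complex block sizes}

As in \cite{DM22}, the complex sizes come from a Fourier series. The function $y\mapsto\tilde f(e^{\beta y})$ has period $1$. Unfolding the sum (\ref{tilde}) and putting $z=e^{\beta y}$ gives its coefficients:
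\[
\int_0^1\tilde f(e^{\beta y})\,e^{-2i\pi qy}\,dy=\mu\int_0^\infty z^{-\mu_q-1}f(z)\,dz\ .
\]
For our choices of $f$ this is Euler's integral, so
\begin{equation}
w(t)=-\mu\sum_{q\in\mathbb Z}\Gamma(-\mu_q)\,t^{\frac{2i\pi q}\beta}\ ,\qquad
h_k(t)=\mu\sum_{q\in\mathbb Z}\Gamma(k-\mu_q)\,t^{\frac{2i\pi q}\beta}\ .
\label{fourier}
\end{equation}
The series converge absolutely, because $|\Gamma(s)|\le\Gamma(\operatorname{Re}s+2)/(\operatorname{Im}s)^2$ for $\operatorname{Re}s>-2$. Inserting the second one into (\ref{master}) with $F=1$ and integrating term by term proves (\ref{T4}). The case $k=1$ shows that $\sum_qW_q=1$.

\subsection{The oscillations do not vanish}

Only the last assertion of the theorem remains, and the formulas (\ref{T1})--(\ref{T4}) do not rely on it. It is enough to show that the three periodic functions are not constant, and that every phase is approached as $N\to\infty$.

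The function $t^\mu w(t)$ has the positive derivative $t^{\mu-1}h_1(t)$ and increases from $0$ to $\infty$. Let $t(v)$ be its inverse, which does not depend on $B$, and let $\lambda=B^{-\mu}$. The change of variable $B\tau=t(v)$ gives $U=\lambda v$ and $\tau^\mu=\lambda v/w(t(v))$. Up to an additive constant and a non-zero constant factor, each of the three integrals becomes
\begin{equation}
\int_0^\infty R\big(t(v)\big)\,(\lambda v)^b\,e^{-\lambda v}\,\lambda\,dv\ ,
\label{laplace}
\end{equation}
where $(R,b)$ is $(\log w,\,0)$, $(w^{n/\mu},\,-n/\mu)$ and $(h_k/h_1,\,0)$ respectively. In each case $R$ is bounded and continuous, and $b>-1$. If (\ref{laplace}) had the same value $R_0\,\Gamma(1+b)$ for all $\lambda>0$, the Laplace transform of $v^b[R(t(v))-R_0]$ would vanish, and $R$ would be constant.

For $n\neq0$ and $k\ge2$ this contradicts (\ref{fourier}). The function $w$ is not constant, since $\Gamma$ has no zeros. The function $h_k$ is not a multiple of $h_1$, since the ratio $\prod_{j=1}^{k-1}(j-\mu_q)$ of their coefficients is unbounded in $q$.

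Finally, the phase is
\[
\frac{\log B}\beta=N\epsilon_c+\frac{\log N}{2\beta_c}+\text{constant}\ .
\]
Given $\eta>0$, choose integers $m\ge1$ and $\ell$ with $|m\epsilon_c-\ell|<\eta$. Along $N=jm$ the phase is equal modulo $1$ to
\[
j(m\epsilon_c-\ell)+\frac{\log j}{2\beta_c}+\text{constant}\ .
\]
This sequence is unbounded, and its steps are eventually smaller than $\eta$ in absolute value. It therefore passes infinitely often within $\eta$ of every point modulo $1$. So the limit points of (\ref{T1})--(\ref{T3}) are the ranges of three continuous, non-constant periodic functions, and the theorem is proved.

\section{Conclusion}

In the frozen phase, and under the assumptions of the introduction, the free energy, the moments of order $n<\mu$ and the overlaps of the discrete REM all follow from the single formula (\ref{master}) for the winner of a race.

This formula also explains why (\ref{rsb}) fails. Given $\tau_*=\tau$, the variable $\xi_*$ is distributed for large $N$ with weight $z^{1-\mu}e^{-z}$ on the possible values of $\tau x$. For continuous energies this weight multiplies $dz/z$, and one gets a Gamma law of parameter $1-\mu$, whose moments give (\ref{rsb}). For integer energies it is restricted to the geometric progression $B\tau e^{-\beta\nu}$. The position of this progression moves with $N$, and its Fourier modes are the complex block sizes.

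The proof uses the independence of the energies in (\ref{exact}). It does not justify the replica calculation itself, and it does not cover the directed polymer on a tree, for which similar oscillations were observed numerically in \cite{DM22}.

\end{document}
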